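# Extreme value copulas whose Markov kernel is totally positive of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every bivariate extreme value copula (EVC) is totally positive of order 2, while its Markov kernel need not be. We ask which EVCs and which of their Markov kernels are totally positive of all orders. We show that the Gumbel family, the Galambos family and two further, mutually transposed families have Markov kernels and densities with this property. Our main result is a converse. Up to Khoudraji's asymmetrisation, these four families, independence and comonotonicity are the only EVCs that are totally positive of all orders, provided that neither of two boundary indices of the Pickands dependence function is the reciprocal of an integer. For such exceptional indices we reach the same conclusion under an additional hypothesis, which covers the whole scaled extremal Dirichlet model; the remaining case is left open. No finite order forces this rigidity. The Hüsler–Reiss copulas already fail at order 4.

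## 1 Introduction

Total positivity of order 2 (TP2) is a standard way of expressing positive dependence. For a bivariate copula it can be imposed on the copula itself, on its Markov kernel (MK-TP2) or on its density (d-TP2). The middle notion goes back to Capéraà and Genest [3]. Fuchs and Tschimpke [5] studied it for Archimedean copulas and for extreme value copulas (EVCs). They showed that an EVC other than independence can be MK-TP2 only if its Pickands dependence function $A$ satisfies $D^+A(0)=-1$, and they gave sufficient conditions in terms of $A$. A multivariate version of MK-TP2 is developed in [6], the d-TP2 property of common families is surveyed in [1], and total positivity of order 2 for exponent measures is the subject of [13].

All of this concerns $2\times2$ minors. If the minors of every order of a copula density are non-negative (TP∞), then taking conditional expectations never increases the number of sign changes of a function [9]. The TP∞ property has been verified for individual families, such as the Marshall–Olkin copulas [12] and the maximally correlated Bernstein and B-spline copulas [4]. To our knowledge, the following question has not been asked:

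*Which EVCs have a Markov kernel that is totally positive of all orders?*

We first show that for EVCs the copula, the kernel and the density lead to essentially the same question. If $A$ is twice continuously differentiable with slopes $-1$ and $1$ at the end points, then

$$\text{TP}_{r+2}\ \Longrightarrow\ \text{MK-TP}_{r+1}\ \Longrightarrow\ \text{d-TP}_r\ \Longrightarrow\ \text{MK-TP}_r\ \Longrightarrow\ \text{TP}_r .$$

At each finite order there is an infinite-dimensional set of examples. At order infinity we find four one-parameter families: Gumbel, Galambos, a family $B_\theta$ that behaves like Galambos at one end point and like Gumbel at the other, and its transpose. For instance,

$$B_2(e^{-x},e^{-y})=\exp\Big(-x-y+\frac{2y}{\pi}\arctan\frac{\pi x}{2y}\Big).$$

Theorem 5.5 states that, apart from independence, comonotonicity and asymmetrised versions, there is nothing else. It needs no smoothness, but it does need one restriction. To $A$ we attach two indices $\alpha_0,\alpha_1$, where $\alpha_0=a$ if $A''(t)\sim ct^{a-1}$ as $t\to0$, and similarly at $1$. If an index lies in $\{1,\frac12,\frac13,\dots\}$, we assume in addition that the poles of a certain transform of $A$ are equally spaced on the corresponding side. We have not been able to remove this assumption.

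Section 2 fixes notation and recalls the tools from total positivity. Section 3 relates the three higher-order properties. Section 4 treats the four families and Section 5 the converse. The proofs of three lemmas are deferred to Section 6.

## 2 Notation and preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The independence and comonotonicity copulas are $\Pi$ and $M$, and $C^\top(u,v)=C(v,u)$.

A matrix or kernel $G$ is TP$_r$ if $\det(G(x_i,y_j))_{i,j\le n}\ge0$ for all $n\le r$ and all increasing $x_i$ and $y_j$. It is TP∞ if this holds for every $r$. The property is preserved by pointwise limits, by multiplication with positive functions of one variable, and by changes of the two variables that are both increasing or both decreasing. We use the following facts.

- **(P1)** If $G_1,G_2$ are TP$_r$ and $\rho$ is a positive measure, then $\int G_1(x,z)G_2(z,y)\,\rho(dz)$ is TP$_r$. The kernels $e^{xy}$ and $\mathbf 1\{x\le y\}$ are TP∞ [9].
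- **(P2)** If the contiguous minors of order at most $r$ of a matrix are positive, then so are all minors of order at most $r$ (Fekete; see [9, Ch. 2]). Every TP$_r$ matrix is a limit of such matrices [16].
- **(P3)** For smooth $G$ put $\Delta_n=\det(\partial_x^i\partial_y^jG)_{0\le i,j<n}$ and $\Delta_0=1$. If $G$ is TP$_r$, then $\Delta_n\ge0$ for $n\le r$. If $\Delta_1,\dots,\Delta_r>0$ on a rectangle, then $G$ is TP$_r$ there. Where $\Delta_n>0$, one has $\Delta_{n+1}\Delta_{n-1}=\Delta_n^2\,\partial_x\partial_y\log\Delta_n$ [9, Ch. 2].
- **(P4)** Suppose that $0<\int\Lambda<\infty$ and that $\Lambda(x-y)$ is TP∞ on $\mathbb R^2$. Then, in a strip around the imaginary axis, the Laplace transform of $\Lambda$ is the reciprocal of an entire function $ce^{-\gamma s^2+\delta s}\prod_\beta(1-s/\beta)e^{s/\beta}$, with $\gamma\ge0$, real $\delta$ and $\beta$, and $\sum\beta^{-2}<\infty$ (Schoenberg [15]).

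Let $C$ be an EVC with Pickands dependence function $A$, so that

$$C(e^{-x},e^{-y})=e^{-\ell(x,y)},\qquad \ell(x,y)=(x+y)A\Big(\frac{x}{x+y}\Big).$$

Let $F(z)$ be the right derivative of $\ell$ in $x$ at $x/y=e^z$. This is the function $F_A$ of [5] evaluated at $e^z/(1+e^z)$. It is non-decreasing, and we denote its Stieltjes measure on $\mathbb R$ by $\mu$. With $\kappa_1=-D^+A(0)$ and $\kappa_2=D^-A(1)$ we have $\mu(\mathbb R)=\kappa_1$, $\int e^z\mu(dz)=\kappa_2$ and

$$\ell(x,y)=(1-\kappa_1)x+(1-\kappa_2)y+\int\max\{x,ye^z\}\,\mu(dz).\tag{2.1}$$

A version of the Markov kernel is

$$K_C(e^{-x},[0,e^{-y}])=e^{x-\ell(x,y)}F(\log(x/y)).\tag{2.2}$$

We call $C$ *reduced* if $\kappa_1=\kappa_2=1$. By (2.1), every EVC $C\ne\Pi$ arises from a unique reduced EVC $C^\circ$, its *core*, by Khoudraji's asymmetrisation [10]:

$$C(u,v)=u^{1-\kappa_1}v^{1-\kappa_2}\,C^\circ(u^{\kappa_1},v^{\kappa_2}).\tag{2.3}$$

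The EVCs with core $M$ are the Marshall–Olkin copulas.

Our main tool is the transform

$$\Phi(s)=\int e^{sz}\mu(dz)=\int_{(0,1)}t^s(1-t)^{1-s}\,d(D^+A)(t).$$

Its interval of convergence has end points $-\alpha_0$ and $1+\alpha_1$. We call $\alpha_0,\alpha_1\in[0,\infty]$ the *indices* of $C$ at the end points $0$ and $1$. Transposition replaces $\Phi(s)$ by $\Phi(1-s)$, and passing to the core multiplies $\Phi$ by a factor $ce^{\delta s}$. A reduced EVC has $\Phi(0)=\Phi(1)=1$, so it is determined once $\Phi$ is known up to such a factor.

## 3 Dependence properties of higher order

A copula is *MK-TP$_r$* if $(u,v)\mapsto K_C(u,[0,v])$ is TP$_r$ on $(0,1)^2$ for some version of its Markov kernel. It is *d-TP$_r$* if it has a TP$_r$ density. By (P1),

$$\text{d-TP}_r\Longrightarrow\text{MK-TP}_r\Longrightarrow\text{TP}_r.$$

For an EVC it suffices to test the version (2.2), because that version is left-continuous in $u$. The next lemma reverses these implications at the cost of one order.

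**Lemma 3.1.** *Let $G$ be TP$_{r+1}$ on $(0,1)^2$. Suppose that $G(u,v)/g(v)\to1$ as $v\to0$, for every $u$ and some positive function $g$. If the left derivative of $G$ in $u$ exists everywhere, then it is TP$_r$.*

*Proof.* Take any matrix $(G(u_i,v_j))$ and put a column of ones in front. By assumption the result is TP$_{r+1}$. By (P2) and a rescaling of rows, it is a limit of matrices with first column $1$ whose minors of order at most $r+1$ are positive.

In such a matrix, form the differences of consecutive rows and delete the first column. Each contiguous minor of order $n\le r$ of the new matrix equals a minor of order $n+1$ of the old one. By (P2) the new matrix is TP$_r$. Hence so is $(G(u_i,v_j)-G(u_{i-1},v_j))$. Choosing the $u_i$ in close pairs gives the claim. ∎

**Proposition 3.2.** *Let $C\neq\Pi$ be an EVC and $r\ge2$.*

1. *$C$ is TP$_r$ if and only if $C^\circ$ is TP$_r$.*
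2. *If $C$ is MK-TP$_r$, then $F(\xi-\eta)$ is TP$_r$ in $(\xi,\eta)$, the function $F$ is log-concave, and $\kappa_1=1$.*
3. *If $\kappa_1=1$ and $C$ is TP$_{r+1}$, then $C$ is MK-TP$_r$.*
4. *If $C$ is reduced and MK-TP$_{r+1}$, and $A$ is twice continuously differentiable on $(0,1)$, then $C$ is d-TP$_r$.*

*In particular, $C$ is MK-TP∞ if and only if it is TP∞ and $D^+A(0)=-1$.*

*Proof.* Part 1 follows from (2.3).

For part 2, replace $(x,y)$ by $(\lambda e^\xi,\lambda e^\eta)$ in (2.2) and let $\lambda\to0$. The $2\times2$ minors give $F(z)^2\ge F(z-h)F(z+h)$, so the monotone function $F$ is log-concave. It is not constant, and therefore $1-\kappa_1=F(-\infty)=0$. This last conclusion is due to [5].

If $\kappa_1=1$, then $C(u,v)/v\to1$ as $v\to0$ by (2.1), and Lemma 3.1 gives part 3. If $C$ is reduced, then $K_C(u,[0,v])\to1$ as $u\to0$. Lemma 3.1 with the variables interchanged gives part 4. ∎

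We also need a local condition of order 4.

**Lemma 3.3.** *Let $C$ be a TP$_4$ EVC. Suppose that on some open interval $\mu$ has a smooth positive density $f$ with $m:=-(\log f)''>0$. Then on this interval $\omega:=(\log(m/f))'$ satisfies*

$$\omega(\omega-1)\le16m-2(\log m)''.\tag{3.1}$$

*Proof.* Apply (P3) to $\exp(-\ell(e^\xi,e^\eta))$ and put $\rho_n=\partial_\xi\partial_\eta\log\Delta_n$. With $f$ and $m$ evaluated at $z=\xi-\eta$,

$$\rho_1=e^\xi f,\qquad\rho_2=2\rho_1+m,\qquad\rho_3=2\rho_2-\rho_1+\partial_\xi\partial_\eta\log\rho_2 .$$

Thus $\Delta_1,\Delta_2,\Delta_3>0$, and TP$_4$ forces $\rho_3\ge0$. Given $z$, choose $\xi$ so that $2\rho_1=m$. At that point

$$\partial_\xi\partial_\eta\log\rho_2=\tfrac12m-\tfrac12(\log m)''+\tfrac14(1-\omega)\omega .$$

Hence $4\rho_3=16m-2(\log m)''-\omega(\omega-1)$. ∎

**Example 3.4** (Hüsler–Reiss copula). Here $\mu$ is a non-degenerate normal distribution. Then $m$ is a positive constant and $\omega$ is unbounded, so (3.1) fails. The copula is not TP$_4$, and by Proposition 3.2 its Markov kernel is not TP∞.

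## 4 Four totally positive families

For $\theta>1$ put $c_\theta=(\pi/\theta)/\sin(\pi/\theta)$. Let $B_\theta$ be the reduced EVC for which $F$ is the logistic distribution function $(c_\theta e^z)^\theta/(1+(c_\theta e^z)^\theta)$. The constant $c_\theta$ ensures that $\Phi(1)=1$. The transforms in the following table are beta integrals.

| Family | $\ell(x,y)$ | $\Phi(s)$ up to $ce^{\delta s}$ | $(\alpha_0,\alpha_1)$ |
|---|---|---|---|
| Gumbel, $\theta>1$ | $(x^\theta+y^\theta)^{1/\theta}$ | $\Gamma(1-\frac s\theta)\,\Gamma(1+\frac{s-1}\theta)$ | $(\theta-1,\theta-1)$ |
| Galambos, $\theta>0$ | $x+y-(x^{-\theta}+y^{-\theta})^{-1/\theta}$ | $\Gamma(1+\frac{1-s}\theta)\,\Gamma(1+\frac s\theta)$ | $(\theta,\theta)$ |
| $B_\theta$, $\theta>1$ | $y+\int_0^x\frac{(c_\theta t)^\theta}{(c_\theta t)^\theta+y^\theta}\,dt$ | $\Gamma(1-\frac s\theta)\,\Gamma(1+\frac s\theta)$ | $(\theta,\theta-1)$ |
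| $B_\theta^\top$, $\theta>1$ | the transpose | $\Gamma(1+\frac{1-s}\theta)\,\Gamma(1+\frac{s-1}\theta)$ | $(\theta-1,\theta)$ |

All four families belong to the scaled extremal Dirichlet model of Belzile and Nešlehová [2]; see Example 5.6. For the first two, total positivity of the copula is a routine consequence of their known representations by Laplace transforms (see, e.g., [8]). The other two need a different argument.

**Theorem 4.1.** *Every copula in the table is TP∞, MK-TP∞ and d-TP∞.*

*Proof.* By Proposition 3.2 it suffices to show that $e^{-\ell}$ is TP∞.

If $g$ is completely monotone, then $g(\xi+\eta)=\int e^{-\xi z}e^{-\eta z}\rho(dz)$ is TP∞ by (P1). For Gumbel, take $g(t)=\exp(-t^{1/\theta})$ with $\xi=x^\theta$ and $\eta=y^\theta$. For Galambos, take $g(t)=\exp(t^{-1/\theta})=\sum_kt^{-k/\theta}/k!$ with $\xi=x^{-\theta}$ and $\eta=y^{-\theta}$.

For $B_\theta$, fix $h\in(0,1)$ and put

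$$b_k=(c_\theta kh)^\theta,\qquad a_k=(1-h)b_k,\qquad g_n(\eta)=\prod_{k=1}^n\frac{\eta+a_k}{\eta+b_k}.$$

Krattenthaler's determinant formula [11, Lemma 3] states that

$$\det\Big(\prod_{k=1}^{i}(\eta_j+a_k)\prod_{k=i+1}^{N}(\eta_j+b_k)\Big)_{i,j=0}^N=\prod_{i<j}(\eta_j-\eta_i)\prod_{1\le i\le j\le N}(b_j-a_i).$$

We have $b_j>a_i$ whenever $i\le j$. Applying the formula to shifted sequences shows that every minor of $(g_n(\eta_j))$ with consecutive values of $n$ is positive. By (P2), $g_n(\eta)$ is TP∞ in $(n,\eta)$. Finally, $g_{\lfloor x/h\rfloor}(y^\theta)\to e^{y-\ell(x,y)}$ as $h\to0$. This proves the claim for $B_\theta$, and transposition gives it for $B_\theta^\top$. ∎

Letting $\theta\to\infty$ in the Gumbel family shows that $M$ is TP∞, which recovers the result of [12] on Marshall–Olkin copulas.

No finite order can single out these families.

**Proposition 4.2.** *Let $A$ be the Pickands function of a Gumbel copula with $\theta>1$. Let $\chi$ be smooth with compact support in $(0,1)$, and let $r\ge2$. For all sufficiently small $|\varepsilon|$, the function $A+\varepsilon\chi$ generates a d-TP$_r$ EVC.*

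*Proof.* Since $A''>0$, the function $A+\varepsilon\chi$ is a reduced Pickands function for small $|\varepsilon|$. By (P3), Proposition 3.2 and homogeneity, it suffices to show that $\Delta_n>0$ for the kernel $e^{-\lambda\ell}$ at the points $(x_0,y_0)=(t,1-t)$, for all $\lambda>0$ and $2\le n\le r+2$.

Replace $\ell$ by $\ell(x,y)-\ell(x,y_0)-\ell(x_0,y)+\ell(x_0,y_0)$. This changes $\Delta_n$ only by a positive factor. The first row and column of the determinant become $(1,0,\dots,0)$. For $i,j\ge1$, the entry $(i,j)$ becomes a polynomial in $\lambda$ of degree at most $\min\{i,j\}$ without constant term. So $\Delta_n$ is a polynomial in $\lambda$ with lowest and highest terms

$$\lambda^{n-1}\det(-\partial_x^i\partial_y^j\ell)_{1\le i,j<n}\qquad\text{and}\qquad\prod_{k<n}k!\,(-\lambda\,\partial_x\partial_y\ell)^k .$$

Let $\varepsilon=0$ and use the variables $x^\theta,y^\theta$. Up to positive factors, $\Delta_n$ and its lowest coefficient are Hankel determinants of moments of measures with infinite support, namely an exponentially tilted stable law and its Lévy measure. They are therefore positive, as is the highest coefficient.

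Hence $\Delta_n/(\lambda^{n-1}+\lambda^{n(n-1)/2})$ is continuous and positive on the compact set $[0,\infty]\times\operatorname{supp}\chi$. It remains positive there for small $|\varepsilon|$. Off the support of $\chi$ nothing changes. ∎

## 5 Characterisation at order infinity

We first determine the general shape of $\Phi$, and then the position of its poles and the size of its residues. In Lemmas 5.1–5.4, $C$ is a reduced TP∞ EVC. The lemmas describe the end point $1$, and transposition gives the corresponding statements for the end point $0$.

**Lemma 5.1.** *The transform $\Phi$ extends to a meromorphic function*

$$\Phi(s)=e^{\gamma s^2+\delta s}\prod_\beta\frac{e^{-s/\beta}}{1-s/\beta},\qquad\gamma\ge0,\quad\beta\in\mathbb R\setminus[0,1],\quad\sum\beta^{-2}<\infty .\tag{5.1}$$

*If $\alpha_1=\infty$, there is no positive pole. Otherwise the smallest positive pole is $1+\alpha_1$, and it is simple.*

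*Proof.* By Proposition 3.2, $F(\xi-\eta)$ is TP∞ and $F$ is log-concave with $F(-\infty)=0$. So $e^{-\epsilon z}F(z)$ is integrable for small $\epsilon>0$, and (P4) applies to it. For small $s<0$ we have $\Phi(s)=-s\int e^{sz}F(z)\,dz$. Together with $\Phi(0)=1$, this gives (5.1).

There is no pole in $[0,1]$, because $\Phi$ is bounded there. The Laplace transform of a positive measure is singular at the finite ends of its interval of convergence, which identifies the first pole.

Suppose that this pole has order $j+1\ge2$. Then $\mu$ has, for large $z$, a density

$$f(z)=e^{-(1+\alpha_1)z}\big(P(z)+O(e^{-cz})\big),\qquad \deg P=j,\quad c>0,$$

and this expansion may be differentiated. Indeed, if $\gamma>0$ or there are infinitely many poles, then $\Phi$ decays faster than any power on vertical lines, and we can shift the contour in the inversion integral. Otherwise $f$ is an exponential polynomial for large $z$.

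It follows that $m\sim jz^{-2}$, $(\log m)''\to0$ and $\omega\to1+\alpha_1>1$ as $z\to\infty$. This contradicts (3.1). ∎

The proofs of the next three lemmas are given in Section 6.

**Lemma 5.2.** *Suppose that $\alpha_1<\infty$. Then all positive poles of $\Phi$ are simple. Either all of them lie in $(1+\alpha_1)\mathbb N$, or all of them lie in $1+\alpha_1\mathbb N$.*

For an arbitrary EVC, we call the end point $1$ **resonant** if $1/\alpha_1\in\mathbb N$, except when $\Phi$ continues meromorphically to $\operatorname{Re}s>1$ with poles forming an infinite arithmetic progression. Resonance of the end point $0$ is defined by transposition. No end point is resonant if, for instance, both indices exceed $1$ or are irrational. Neither $M$ nor any copula in the table has a resonant end point.

**Lemma 5.3.** *Suppose that $\alpha_1<\infty$ and that the end point $1$ is not resonant. Then the positive poles of $\Phi$ are exactly the points $s_k=1+\alpha_1+(k-1)\theta$, $k\in\mathbb N$, where $\theta=1+\alpha_1$ or $\theta=\alpha_1$.*

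**Lemma 5.4.** *Under the assumptions of Lemma 5.3,*

$$\limsup_{k\to\infty}\frac{\log|\operatorname{Res}_{s_k}\Phi|}{k\log k}\le0 .$$

These lemmas combine to give the main result.

**Theorem 5.5.** *Let $C\ne\Pi$ be an EVC with no resonant end point. The following statements are equivalent:*

- *(a) $C$ is TP∞.*
- *(b) The core of $C$ is $M$, a Gumbel copula, a Galambos copula, $B_\theta$ or $B_\theta^\top$.*

*Moreover, $C$ is MK-TP∞ if and only if (b) holds and $D^+A(0)=-1$. It is d-TP∞ if and only if $C$ itself is a Gumbel copula, a Galambos copula, $B_\theta$ or $B_\theta^\top$.*

*Proof.* Section 4 and Proposition 3.2 show that (b) implies (a). For the converse we may assume that $C$ is reduced. There are three cases.

*Both indices are infinite.* Then $\Phi(s)=e^{\gamma s(s-1)}$ by Lemma 5.1. Example 3.4 excludes $\gamma>0$, so $C=M$.

*Exactly one index is finite,* say $\alpha_1$. By Lemmas 5.1–5.3 and the Weierstrass product for $\Gamma$,

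$$\Phi(s)=ce^{\gamma s^2+\delta s}\,\Gamma\Big(\frac{1+\alpha_1-s}\theta\Big).$$

Lemma 5.4 forces $\gamma=0$. So $\mu$ has a density $c'\exp(-(1+\alpha_1)z-c''e^{-\theta z})$ with $c',c''>0$. For this density $(\log m)''=0$, and as $z\to-\infty$ we have $m\to\infty$ and $\omega^2\sim m^2/\theta^2$. This contradicts (3.1), so the case does not occur.

*Both indices are finite.* Then

$$\Phi(s)=ce^{\gamma s^2+\delta s}\,\Gamma\Big(\frac{1+\alpha_1-s}{\theta_1}\Big)\Gamma\Big(\frac{\alpha_0+s}{\theta_0}\Big),\qquad\theta_i\in\{\alpha_i,1+\alpha_i\}.$$

Stirling's formula gives

$$\log|\operatorname{Res}_{s_k}\Phi|=\gamma s_k^2+(\theta_1/\theta_0-1)\,k\log k+O(k).$$

Lemma 5.4 yields $\gamma=0$ and $\theta_1\le\theta_0$. By symmetry $\theta_0=\theta_1=:\theta$. The four choices $\alpha_0,\alpha_1\in\{\theta-1,\theta\}$ are the four rows of the table.

The statement on Markov kernels now follows from Proposition 3.2. If $C$ is d-TP∞, then $C$ and $C^\top$ are both MK-TP2, so $C$ is reduced. Since $M$ has no density, the last statement follows from (b) and Theorem 4.1. ∎

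**Example 5.6** (Scaled extremal Dirichlet model [2]). Let $G_1,G_2$ be independent gamma variables with shapes $a_1,a_2$. Let $\rho>-\min\{a_1,a_2\}$ with $\rho\ne0$, and put $W_i=G_i^\rho/\mathbb EG_i^\rho$. The reduced EVC with $\ell(x,y)=\mathbb E\max\{xW_1,yW_2\}$ has

$$\Phi(s)=\mathbb E\,W_1^{1-s}W_2^s=ce^{\delta s}\,\Gamma(a_1+\rho(1-s))\,\Gamma(a_2+\rho s).$$

No end point is resonant, whatever the parameters. Hence the MK-TP∞ members of this three-parameter model are exactly the four curves in the table. In particular, the Coles–Tawn model ($\rho=1$) is MK-TP∞ only for $a_1=a_2=1$. Every member of the model satisfies (5.1), so Schoenberg's condition alone is far from sufficient.

**Remark 5.7.** We do not know whether a TP∞ EVC can have a resonant end point. Lemmas 5.1 and 5.2 and Section 6.2 still restrict such a copula. If the end point $1$ is resonant, the positive poles must be simple and form a proper subset of $1+\alpha_1\mathbb N$. If $\beta$ is the first missing point of this progression, then $\beta+1$ must be a pole. Such patterns cannot be excluded outright, since the Gumbel copulas with $\theta=1+1/q$, $q\in\mathbb N$, exhibit them.

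## 6 Supplementary material

Throughout this section $C$ is a reduced TP∞ EVC and $\alpha:=\alpha_1<\infty$. By (2.1),

$$\ell(x,y)=x+x\psi(y/x),\qquad \psi(w)=\int(we^z-1)_+\,\mu(dz)\le w.$$

Fubini's theorem gives

$$\int_0^\infty\psi(w)w^{-s-1}dw=\frac{\Phi(s)}{s(s-1)},\qquad1<\operatorname{Re}s<1+\alpha .\tag{6.1}$$

By (5.1), $\Phi$ is bounded on the part $|\operatorname{Im}s|\ge1$ of any vertical strip. Mellin inversion and a shift of contour therefore give an asymptotic expansion to all orders,

$$\psi(w)\sim\sum_{\beta>1}w^\beta p_\beta(\log w),\qquad w\to0 .\tag{6.2}$$

Here $\beta$ runs over the poles, and $p_\beta$ is a non-zero polynomial of degree one less than the order of the pole. By Lemma 5.1 the first term is $cw^{1+\alpha}$ with $c>0$.

Put $X=x^{-\alpha}$, $Y=y^{1+\alpha}$ and

$$H(X,Y)=\exp\big(-x\psi(y/x)/c\big)=e^{x/c}\,C(e^{-x/c},e^{-y/c}).$$

Exactly one of the two changes of variables reverses the order. So, for increasing $X_i$ and $Y_j$,

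$$(-1)^{\binom n2}\det\big(H(X_i,Y_j)\big)_{i,j\le n}\ge0 .\tag{6.3}$$

### 6.1 Proof of Lemma 5.2

Inserting (6.2) into $H$, with $w=y/x$, gives a formal series $\hat H$. Its terms are multiples of $X^a\log^iX\cdot Y^b\log^jY$. We call $d=a-b$ the *weight* of such a term. We call the factor $X^a\log^iX$ *regular* if $a\in\mathbb N_0$ and $i=0$, and likewise for $Y$.

We have $xw^\beta=X^aY^b$ with $a=(\beta-1)/\alpha$ and $b=\beta/(1+\alpha)$. So every term of $\log\hat H$ satisfies $d\ge0$ and $b=1+\alpha d$. This has three consequences.

- The weights in $\hat H$ lie in a locally finite additive semigroup $D\subset[0,\infty)$, and only finitely many terms have $a$ below any given bound.
- The part of weight zero is $e^{-XY}=\sum_ke_k(XY)^k$, where $e_k=(-1)^k/k!$.
- Every non-constant term of $\hat H$ satisfies

$$b\ge1+\alpha d .\tag{6.4}$$

**Step 1: elimination.** Put $H_0=\hat H$. Given $H_k$, let $e_k\phi_k(X)$ be the coefficient of the regular factor $Y^k$ in $H_k$. Let $e_k\chi_k(Y)$ be the coefficient of the regular factor $X^k$. Put

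$$H_{k+1}=H_k-e_k\phi_k\chi_k .$$

Weights add under this operation, and induction on $k$ gives the following.

- The weights in $H_k$ lie in $D$, all exponents are non-negative, and only finitely many terms have $a$ below any given bound.
- The weight-zero part of $H_k$ is $\sum_{j\ge k}e_j(XY)^j$.
- The series $\phi_k$ is $X^k$ plus terms with larger exponents, and $\chi_k$ is $Y^k$ plus finitely many terms with smaller exponents.
- No term of $H_k$ has a regular factor $X^j$ or $Y^j$ with $j<k$.

Step $k$ changes only terms with $a\ge k$. Hence $H_k$ converges termwise to a series $H_\infty$, and all terms of $H_N-H_\infty$ have $a\ge N$. In every term of $H_\infty$ both factors are irregular.

**Step 2: $H_\infty=0$.** Suppose not. Let $d>0$ be the least weight in $H_\infty$, let $b$ be the least exponent of $Y$ at that weight, and put $a=b+d$. The terms with these exponents add up to $X^aY^bP(\log X,\log Y)$, where $P$ is a non-zero polynomial.

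For a large integer $N$, define $\vartheta\in(0,1)$ by $d+\vartheta b=\vartheta(N-\frac12)$. Note that $\vartheta\to0$ as $N\to\infty$. With $N$ fixed, put

$$X=\varepsilon\xi,\qquad Y=\varepsilon^{\vartheta-1}\eta,\qquad\xi,\eta\in\{1,\dots,N+1\},\qquad\varepsilon\to0 .$$

Both $w$ and $XY$ tend to zero like powers of $\varepsilon$, so $\hat H$ is an asymptotic expansion of $H$. Up to logarithms, a term with exponents $a',b'$ and weight $d'$ has size $\varepsilon^{d'+\vartheta b'}$, and $d'+\vartheta b'\ge\vartheta a'$.

Take $N$ so large that $\vartheta b$ is smaller than the distance from $d$ to the next element of $D$. Then the chosen terms dominate $H_\infty$ by a power of $\varepsilon$. They also dominate $H_N-H_\infty$, whose terms have size at most $\varepsilon^{\vartheta N}$ up to logarithms. Truncating each $\phi_k$ at a high order, we obtain, for some $c'>0$,

$$H(X,Y)=\sum_{k<N}e_k\varepsilon^{\vartheta k}U_k(\xi)V_k(\eta)+\varepsilon^{\vartheta(N-1/2)}\big(R(\xi,\eta)+O(\varepsilon^{c'})\big).$$

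Here $U_k=\xi^k+O(\varepsilon^{c'})$, $V_k=\eta^k+O(\varepsilon^{c'})$ and $R=\xi^a\eta^bP(\log X,\log Y)$.

Append $U_N=\xi^N$ and $V_N=\eta^N$. The square matrices $U=(U_k(\xi))$ and $V=(V_k(\eta))$ then converge to a Vandermonde matrix. Multiply the matrix of values of $H$ by $U^{-1}$ on the left and by $V^{-\top}$ on the right, and take the Schur complement of the last entry. This gives

$$\det H=\det U\det V\,\Big(\prod_{k<N}e_k\varepsilon^{\vartheta k}\Big)(1+o(1))\;\varepsilon^{\vartheta(N-1/2)}\big(R_N+o(1)\big),$$

where $R_N$ is the $N$-th divided difference of $R$ in both variables. By (6.3),

$$(-1)^NR_N\ge-o(1)\qquad(\varepsilon\to0).\tag{6.5}$$

It remains to find the sign of $R_N$. Let $\delta_N(a)$ be the $N$-th divided difference of $\xi^a$. By the Hermite–Genocchi formula, it equals $\binom aN$ times a smooth positive function of $a$. The divided difference of $\xi^a\log^i\xi$ is $\delta_N^{(i)}(a)$.

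Put $i=1$ if $a\in\mathbb N_0$ and $i=0$ otherwise, and define $j$ from $b$ in the same way. Then $\delta_N^{(i)}(a)$ and $\delta_N^{(j)}(b)$ are the first non-vanishing derivatives. For large $N$ each alternates in sign with $N$, so their product has a sign independent of $N$.

Since both factors of each term are irregular, $\partial_1^i\partial_2^jP\neq0$. Let $Q$ be its homogeneous part of top degree $g$. For all small $\vartheta>0$, the number $Q(-1,1-\vartheta)$ is non-zero and has a fixed sign. Taylor expansion of $P$ in $\log\xi$ and $\log\eta$ gives

$$R_N\sim\delta_N^{(i)}(a)\,\delta_N^{(j)}(b)\,Q(-1,1-\vartheta)\,|\log\varepsilon|^g .$$

So $R_N$ stays away from zero as $\varepsilon\to0$, with the same sign for all large $N$. This contradicts (6.5) for one parity of $N$. We conclude that

$$\hat H=\sum_ke_k\phi_k(X)\chi_k(Y).\tag{6.6}$$

**Step 3: only one variable can be irregular.** Suppose that $\log\hat H$ has terms with an irregular $X$-factor and also terms with an irregular $Y$-factor. Let $d>0$ and $d'>0$ be the respective least weights. Let $T$ be the sum of the terms of $\log\hat H$ of weight $d$ with an irregular $X$-factor.

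Among the terms of $\hat H$ with an irregular $X$-factor, the least weight is $d$, and the terms of this weight add up to $e^{-XY}T$. Comparison with (6.6) shows that the irregular terms of $\phi_k$ have exponents at least $k+d$, and that

$$e^{-XY}T=\sum_ke_k\phi_k^*(X)Y^k ,$$

where $\phi_k^*$ is the irregular part of $\phi_k$ with exponent $k+d$. Hence $T$ is a function of $X$ times $Y^m$, where $m=1+\alpha d\ge2$ is an integer. It follows that $\phi_k^*\ne0$ for all $k\ge m$.

In the same way, $n=1+(1+\alpha)d'\ge2$ is an integer, and the irregular terms of $\chi_k$ have exponents at most $k-d'$. The irregular part $\chi_k^*$ with exponent $k-d'$ is non-zero for all $k\ge n$.

By (6.6), the terms of $\hat H$ of weight $d+d'$ with two irregular factors add up to $\sum_ke_k\phi_k^*\chi_k^*$. Different values of $k$ give different exponents, so nothing cancels. For $k=\max\{m,n\}$ we obtain a term of $\hat H$ with $b=k-d'$. Now (6.4) gives

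$$k\ge1+\alpha d+(1+\alpha)d'=m+n-1,$$

which is impossible because $m,n\ge2$.

Thus in $\log\hat H$ either all $Y$-factors or all $X$-factors are regular. A multiple pole would produce both $\log X$ and $\log Y$, so all poles are simple. The two alternatives say that $\beta/(1+\alpha)\in\mathbb N$ for all poles, or that $(\beta-1)/\alpha\in\mathbb N$ for all poles. ∎

### 6.2 Proof of Lemma 5.3

We treat the two alternatives of Lemma 5.2 together. If both hold, we use the first.

- **Case I**, poles in $(1+\alpha)\mathbb N$. Put $\theta=1+\alpha$, $p=-\theta$, $\tau=x$, $Z=Y$ and $\Psi(w^\theta)=\psi(w)/c$.
- **Case II**, poles in $1+\alpha\mathbb N$. Put $\theta=p=\alpha$, $\tau=y$, $Z=X$ and $\Psi(w^\theta)=\psi(w)/(cw)$.

In both cases the other variable of $H$ is $\sigma=\tau^{1+p}$. Writing the arguments as $(\sigma,Z)$, we have

$$H(\sigma,Z)=\exp\big(-\tau\Psi(\tau^pZ)\big),\qquad\Psi(u)\sim\sum_{k\ge1}c_ku^k,\quad c_1=1 ,$$

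and (6.3) still holds. The coefficient $c_k$ equals $-\operatorname{Res}_{s_k}\Phi/(c\,s_k(s_k-1))$. The non-zero $c_k$ alternate in sign, because $\Phi$ has simple positive poles and no zeros. We must show that no $c_k$ vanishes.

As $\sigma\to0$ with $Z$ fixed, $H\sim\sum_kh_k(\sigma)Z^k$. Here $h_0=1$ and

$$h_k=\tau^{pk}\Big(-c_k\tau+\frac{\tau^2}2\sum_{0<i<k}c_ic_{k-i}-\dots+\frac{(-\tau)^k}{k!}\Big).\tag{6.7}$$

In Case I we have $\tau\to\infty$, so $h_k\sim(-\sigma)^k/k!$. In Case II we have $\tau\to0$, so $h_k\sim-c_k\tau^{pk+1}$ whenever $c_k\neq0$.

**A limit of (6.3).** Let $J\subset\mathbb N_0$ be finite. Suppose that the $h_k$, $k\in J$, are asymptotic to non-zero multiples of distinct powers of $\sigma$, and that $H-\sum_{k\in J}h_kZ^k$ is of smaller order than all of them. In (6.3), take the rows

$$\varepsilon,\,2\varepsilon,\dots,|J|\varepsilon,\ \sigma_1<\dots<\sigma_l.$$

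Multiply the first $|J|$ rows by the inverse of the matrix $(h_k(i\varepsilon))$ and let $\varepsilon\to0$. These rows converge to $Z^k$, $k\in J$. We obtain:

**(∗)** *The determinant with rows $Z^k$ $(k\in J)$, $H(\sigma_1,Z),\dots,H(\sigma_l,Z)$, evaluated at increasing values of $Z$, has a weak sign that depends only on $J$ and $l$.*

If $J=\{0,\dots,n-1\}$, the powers increase with $k$ and $h_k$ has sign $(-1)^k$, then this sign is $(-1)^{\binom{n+l}2-\binom n2}$.

**Step 1: a gap in Case II.** Let $n\ge2$ be the first index with $c_n=0$. We claim that $q=1/\alpha$ is an integer and that $c_{n+q}\ne0$.

All products $c_ic_{n-i}$ in (6.7) have the same sign, so $h_n$ has exact order $\tau^{pn+2}$. If the claim fails, no other $h_k$ has this order. Then (∗) applies with $l=1$ and

$$J=\{0,\dots,n\}\cup\{k>n:\ c_k\ne0,\ pk+1<pn+2\}.$$

Evaluate the determinant at $Z=\tau^{-p}2^ju$, $j=0,\dots,|J|$. Subtract the constant row from the last row, divide out the powers of $\tau$, and let $\tau\to0$. It follows that

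$$\Psi_J=\prod_{k\in J}(\mathsf T-2^k)\,\Psi,\qquad\text{where }\mathsf T\Psi(u)=\Psi(2u),$$

does not change sign. This function is bounded, and it is $O(u^{n+1})$ at zero. By (6.1) and analytic continuation,

$$\int_0^\infty\Psi_J(u)u^{-s-1}du=\frac{\Phi(1+\alpha s)}{c\,s(1+\alpha s)}\prod_{k\in J}(2^s-2^k),\qquad0<s<n+1 .$$

Since $c_n=0$, the right side vanishes at $s=n$. So $\Psi_J\equiv0$, and hence $\Phi\equiv0$. This is absurd, and the claim follows.

**Step 2: there is no gap in Case II.** Suppose there is one. By Step 1 and non-resonance, the indices $k$ with $c_k\ne0$ form a progression $1+m\mathbb N_0$ with $m\ge2$. The first gap is $n=2$, so Step 1 shows that $m$ divides $q+1$. The value $m=q+1$ belongs to Case I. Hence $2\le m\le q$.

By (6.7), the leading terms as $\tau\to0$ are the following.

| Function | Sign | Exponent of $\tau^{1/q}$ |
|---|---|---|
| $h_k$, $0\le k\le m$ | $(-1)^k$ | $k(q+1)$ |
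| $h_{m+1}$ | $+$ | $(q+1)+m$ |
| $h_{m+2}$ | $-$ | $2(q+1)+m$ |

These exponents are distinct, and their sequence has $(m-1)+(m-2)$ inversions. So for small $\varepsilon$ the determinant $\det(h_k(i\varepsilon))$, with $0\le k\le m+2$ and $1\le i\le m+3$, has strict sign $(-1)^{\binom{m+1}2}$. On the other hand, letting the values of $Z$ tend to zero in (6.3) shows that it has weak sign $(-1)^{\binom{m+3}2}$. These two signs are opposite, which is a contradiction.

**Step 3: complete monotonicity.** In Case I, and now also in Case II, statement (∗) applies to $J=\{0,\dots,n-1\}$ for every $n$, with the explicit sign given above. For $l=1$ it says that the $n$-th divided differences of $H(\sigma,\cdot)$ have sign $(-1)^n$.

By Bernstein's theorem, $e^{-\tau\Psi}$ is completely monotone for every $\tau>0$. So $\Psi$ is the Laplace exponent of a subordinator $(S_\tau)$ [14]. Since $\Psi(0+)=0$ and $\Psi(u)=o(u)$ as $u\to\infty$, there is neither killing nor drift. Thus

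$$\Psi(u)=\int(1-e^{-ur})\,\nu(dr)$$

for a Lévy measure $\nu\neq0$. The expansion of $\Psi$ at zero shows that all moments of $\nu$ are finite and that

$$k!\,|c_k|=\int r^k\,\nu(dr)>0 .\tag{6.8}$$

Hence every $s_k$ is a pole. ∎

### 6.3 Proof of Lemma 5.4

We keep the notation of Section 6.2. We have $\mathbb ES_\tau=\tau$ and

$$H(\sigma,Z)=\mathbb Ee^{-ZR_\sigma},\qquad R_\sigma=\sigma S_\tau/\tau.$$

The idea is that the variables $R_\sigma$ are stochastically ordered in a strong sense, which is incompatible with a heavy tail of $\nu$.

**Step 1: a hazard rate inequality.** Apply (∗) with $J=\{0,\dots,n-1\}$ and $l=2$, and let the values of $Z$ coalesce. This shows that

$$\frac{\mathbb E[R_\sigma^{n+1}e^{-ZR_\sigma}]}{\mathbb E[R_\sigma^{n}e^{-ZR_\sigma}]}$$

is non-decreasing in $\sigma$, for all $n\in\mathbb N_0$ and $Z>0$. So the mixed Poisson variables with parameter $ZR_\sigma$ increase with $\sigma$ in the likelihood ratio order, and hence in the hazard rate order. After division by $Z$ they converge in law to $R_\sigma$ as $Z\to\infty$. Therefore

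$$\frac{\mathbb P(R_\sigma>r')}{\mathbb P(R_\sigma>r)}\le\frac{\mathbb P(R_{\sigma'}>r')}{\mathbb P(R_{\sigma'}>r)}\qquad(\sigma\le\sigma',\ r\le r').\tag{6.9}$$

The denominators are positive because $S_\tau$ is unbounded.

**Step 2: improving the tail of $\nu$.** Call $\beta\in[0,1)$ *admissible* if $\int r^2e^{r^\beta}\nu(dr)<\infty$. By (6.8), $\beta=0$ is admissible. Let $\beta$ be admissible, fix $\eta$ with $1/(2-\beta)<\eta<1$, and put $h=\tau^\eta$, where $\tau\to\infty$.

Let $t$ range between fixed positive multiples of $\tau$. Following Fuk and Nagaev [7], we separate the jumps of size greater than $h$. To the remaining jumps we apply the exponential Chebyshev inequality with parameter $\lambda=h^{\beta-1}$. For $r\le h$ we have $e^{\lambda r}-1-\lambda r\le\lambda^2r^2e^{r^\beta}$. So, with a constant $c'$,

$$\mathbb P(S_t>t+h)\le c'th^{-2}e^{-h^\beta}+\exp\big(-h^\beta+c'th^{2\beta-2}\big)\le\exp\big(-(1-o(1))h^\beta\big).$$

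The central limit theorem gives $\mathbb P(S_t>t)\to\frac12$. Hence, for large $\tau$,

$$\frac{\mathbb P(S_t>t+h)}{\mathbb P(S_t>t)}\le e^{-h^\beta/4}.\tag{6.10}$$

For $\beta=0$ this uses $2/e<e^{-1/4}$.

Put $\sigma_j=2^{j/n}\sigma$ for $0\le j\le n$, and let $\tau_j$ be the corresponding times. They all lie between fixed positive multiples of $\tau$. Choose $n$ of exact order $\tau/h$, with $(2^{1/n}-1)\tau_j\ge h$ for all $j$. By (6.9) and (6.10),

$$\mathbb P(S_\tau>2\tau)\le\prod_{j<n}\frac{\mathbb P(R_\sigma>\sigma_{j+1})}{\mathbb P(R_\sigma>\sigma_j)}\le\prod_{j<n}\frac{\mathbb P(S_{\tau_j}>2^{1/n}\tau_j)}{\mathbb P(S_{\tau_j}>\tau_j)}\le\exp\big(-c''\tau^{1-\eta(1-\beta)}\big)$$

for some $c''>0$. A single large jump gives the lower bound

$$\mathbb P(S_\tau>2\tau)\ge1-e^{-\tau\nu((2\tau,\infty))}.$$

As $\eta$ decreases to $1/(2-\beta)$, the exponent $1-\eta(1-\beta)$ increases to $1/(2-\beta)$. So every $\beta'<1/(2-\beta)$ is admissible. The supremum $\beta^*\le1$ of the admissible numbers therefore satisfies $\beta^*\ge1/(2-\beta^*)$, which means that $\beta^*=1$.

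**Step 3: the residues.** For each $\beta\in(0,1)$, the $k$-th moment of $\nu$ is thus $O((k/\beta)^{k/\beta})$. By (6.8),

$$\limsup_{k\to\infty}\frac{\log|c_k|}{k\log k}\le\frac1\beta-1.$$

Let $\beta\to1$. Since $c_k$ and $\operatorname{Res}_{s_k}\Phi$ differ by a factor of order $k^2$, the lemma follows. ∎

## References

1. J. Ansari and M. Rockel. Dependence properties of bivariate copula families. arXiv:2310.17307.
2. L. R. Belzile and J. G. Nešlehová. Extremal attractors of Liouville copulas. *J. Multivariate Anal.* 160 (2017).
3. P. Capéraà and C. Genest. Concepts de dépendance et ordres stochastiques pour des lois bidimensionnelles. *Canad. J. Statist.* 18 (1990).
4. X. Dou, S. Kuriki, G. D. Lin and D. Richards. Dependence properties of B-spline copulas. arXiv:1902.04749.
5. S. Fuchs and M. Tschimpke. Total positivity of copulas from a Markov kernel perspective. arXiv:2205.01914.
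6. S. Fuchs and Y. Wang. An MTP₂ property for conditional distributions. arXiv:2607.24394.
7. D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16 (1971).
8. C. Genest and J. G. Nešlehová. When Gumbel met Galambos. In *Copulas and Dependence Models with Applications*. Springer, 2017.
9. S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.
10. A. Khoudraji. *Contributions à l'étude des copules et à la modélisation de valeurs extrêmes bivariées*. PhD thesis, Université Laval, 1995.
11. C. Krattenthaler. Advanced determinant calculus. *Sém. Lothar. Combin.* 42 (1999).
12. G. D. Lin, X. Dou and S. Kuriki. The bivariate lack-of-memory distributions. *Sankhyā A* 81 (2019).
13. F. Röttger, S. Engelke and P. Zwiernik. Total positivity in multivariate extremes. arXiv:2112.14727.
14. R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.
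15. I. J. Schoenberg. On Pólya frequency functions I. *J. Analyse Math.* 1 (1951).
16. A. M. Whitney. A reduction theorem for totally positive matrices. *J. Analyse Math.* 2 (1952).
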